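# Sharp conditions for the asymptotics of shifted and asymmetric kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann and Jones derived the asymptotic mean and variance of shifted sample-smoothing estimators under a monotonicity hypothesis. We remove the hypothesis and expand the mean to any order. At a fixed point, the expansion holds under a tail condition on the density, which is also necessary for the usual non-negative kernels and moderate shifts. In $L^q$, $1\le q<\infty$, we bound the remainder with a constant that is the same for all bandwidth and shift functions. We then determine exactly which square-integrable densities are estimated at the rate $n^{-4/5}$ by the proper gamma, log-normal, Birnbaum-Saunders, inverse Gaussian and reciprocal inverse Gaussian estimators. The inverse Gaussian case had been left untreated. For the gamma estimator, the rate drops to $n^{-2/3}$ if a smooth density is positive at the origin.

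## 1. Introduction

A shifted sample-smoothing kernel density estimator (KDE) gives every observation its own bandwidth and displacement. For independent samples $X_1,\dots,X_n$ from a density $f$, it is

$$\hat f(x)=\frac1n\sum_{i=1}^n\frac1{h(X_i)}K\left(\frac{X_i-x+h^p(X_i)\delta(X_i)}{h(X_i)}\right),\tag{1}$$

where $K$ integrates to one, $h$ is the bandwidth, $\delta$ is the shift and $p\ge1$ is an integer. We ask when the familiar formulae for its bias, variance and mean integrated squared error (MISE) are true. Three lines of work bear on the question.

*Pointwise expansions:* Hoffmann and Jones expanded the mean to order $h^p$ by contour integration [1, Theorem 2]. They assumed that the argument of $K$ is an invertible, monotonic function of the sample for every $x$. If $x$ ranges over the real line, this forces $h$ to be constant: two samples with different bandwidths give affine functions of $x$ with different slopes, and these meet. Expansions of higher order are due to Hall [2], McKay [3] and Jones et al. [4]. In the version stated by Giné and Sang [5, Proposition 1], the bandwidth function is bounded above and below. Terrell and Scott [6] found that distant samples can spoil the expansion for Abramson's unbounded choice $h\propto f^{-1/2}$ [7]. Hall et al. characterised when that choice retains its fast rate [8].

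*Integrated error:* For a fixed bandwidth, the MISE formula needs only $f,f''\in L^2$; see [9] for a recent account. Variable bandwidths are harder, and Hall showed that the tails of $f$ can dominate the MISE of Abramson's estimator [10]. In analysis, $L^q$ estimates for smoothing with a variable radius are commonly proved when $\sup|h'|<1$ [11, Section 3]. This excludes $h\propto y^{1/2}$ and $h\propto y^{3/2}$, the effective bandwidths of gamma and inverse Gaussian kernels.

*Asymmetric KDEs:* The estimators of Chen [12], Jin and Kawczak [13] and Scaillet [14] for positive data need not integrate to one. Ouimet studied the minimax properties of Chen's estimator [15]. Exchanging the sample and the evaluation point gives *proper* estimators, which do integrate to one [1, 16]. Geenens analysed a related construction by Mellin transforms [17]. The treatment in [1] replaces each kernel by a Gaussian and leaves out the proper inverse Gaussian estimator, for which monotonicity fails.

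After fixing notation in Section 2, we replace monotonicity by a sharp tail condition in Section 3. Section 4 contains our main result, an expansion in $L^q$ that needs no monotonicity, growth or Lipschitz condition on the bandwidth. We apply it to exact asymmetric kernels in Section 5 and discuss its scope in Section 6.

## 2. Preliminaries

Let $f$ vanish outside an open interval $I$. We write $h=\sigma a$, where $a:I\to(0,\infty)$ is continuously differentiable, and take $\delta$ to be continuous on $I$. Limits refer to $\sigma\to0$ with $a$ and $\delta$ fixed. Norms $\|\cdot\|_q$ are taken over the real line, and $C$ denotes a constant that may change between occurrences.

All our estimators have the form $\hat f(x)=n^{-1}\sum_iW(X_i,x)$ for a weight function $W$. Their mean is

$$Tf(x)=\int_IW(y,x)f(y)\,dy,$$

and $n\operatorname{var}\hat f(x)=\int_IW^2(y,x)f(y)\,dy-(Tf(x))^2$. If $f,Tf\in L^2$, it follows that

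$$\operatorname{MISE}\hat f=\|Tf-f\|_2^2+\frac1n\int_If(y)\|W(y,\cdot)\|_2^2\,dy-\frac{\|Tf\|_2^2}n.\tag{2}$$

**Definition 1.** The majorant of a measurable function $J$ is $J^*(z)=\sup_{|u|\ge|z|}|J(u)|$, and $\|J\|_*=\int J^*$. The class $\mathcal K_s$ consists of the bounded $J$ with $\int(1+|z|)^sJ^*(z)\,dz<\infty$. We write $m_k(J)=\int z^kJ(z)\,dz$ and $\kappa=\int K^2$. A kernel is of *second order* if $m_0=m_2=1$ and $m_1=0$.

Because $J^*$ is monotonic on the half-line, $J\in\mathcal K_s$ implies $J^*(z)=o(|z|^{-s-1})$ at infinity. Kernels may change sign unless we say otherwise.

## 3. Pointwise asymptotics of shifted estimators

Fix $x\in I$ and $\eta>0$ with $[x-\eta,x+\eta]\subset I$. Let $\Delta=|y-x|$ and $\Omega=\{y\in I:\Delta\ge\eta\}$.

**Definition 2.** For $y\in\Omega$, let $\zeta(y)=\operatorname{sgn}(y-x)\Delta^{p-1}\delta(y)$ and $\zeta_-=\max(-\zeta,0)$. The *reach* of $y$ and its tail functions are

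$$\rho(y)=\frac{a(y)}{\Delta}\big(1+\zeta_-(y)\big)^{1/p},\qquad\mu_k(t)=\int_{\{y\in\Omega:\,\rho(y)>t\}}\frac{f(y)}{a^k(y)}\,dy.$$

The bulk of the kernel attached to $y$ can cover $x$ only if $\sigma\rho(y)$ is at least of order one. For large $t$, the value $\mu_k(t)$ does not depend on $\eta$.

**Theorem 1.** *Let $r\ge1$ and $K\in\mathcal K_r$. Suppose that $a$ and $\delta$ are $C^r$ near $x$ and that $f$ is $r$ times differentiable at $x$. For the estimator (1), consider*

$$Tf(x)=\sum_{k+pl\le r}\frac{m_k(K)}{k!\,l!}\frac{d^{k+l}}{dx^{k+l}}\Big(fh^{k+pl}(-\delta)^l\Big)(x)+o(\sigma^r),\tag{3}$$

$$\operatorname{var}\hat f(x)=\frac{\kappa f(x)}{nh(x)}+o\Big(\frac1{n\sigma}\Big).\tag{4}$$

*(i) Eq. (3) holds if $\mu_1(t)=o(t^{-r-1})$ as $t\to\infty$. Eq. (4) holds if $\mu_2(t)=o(t^{-1})$, and in particular whenever $\zeta$ is bounded.*

*(ii) Suppose that $|\zeta|\le\zeta_0$, that $K\ge0$, and that $K$ is bounded away from zero on $[-\theta,\theta]$ for some $\theta>2\zeta_0^{1/p}$. Then Eq. (3) holds if and only if $\mu_1(t)=o(t^{-r-1})$.*

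*(iii) Under the assumptions of (ii), Eq. (3) holds for all densities that are $r$ times differentiable at $x$ if and only if $a(y)\le C|y-x|^{1+1/r}$ on $\Omega$.*

All proofs are in Appendix A. Taking $r=p$ and a kernel of order $p$ gives the bias and variance of [1, Theorem 2]. If the monotonicity hypothesis holds for all small $\sigma$, then $(\Delta+\sigma^p\operatorname{sgn}(y-x)a^p\delta)/a$ exceeds a fixed positive constant on $\Omega$. The reach is then bounded, so both tail functions vanish for large $t$.

For $a(y)=y^\gamma$ on $(0,\infty)$ without shift, monotonicity requires $0\le\gamma\le1$. Part (iii) gives the exact range $0\le\gamma\le1+1/r$. The exponent $3/2$ excluded in [1] is thus the largest for which the second-order formula always holds.

For Abramson's bandwidth and normal data, $\mu_1(t)$ is of order $t^{-3}(\log t)^{-2}$. Eq. (3) then holds for $r=2$ and fails for $r=3$, in agreement with [6].

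## 4. Integrated asymptotics of sample-smoothing estimators

The growth restriction in Theorem 1(iii) disappears when the error is integrated. To treat shifted and asymmetric kernels together, we also let the shape of the kernel depend on the sample.

**Definition 3.** Let $K(z;\varepsilon)$ be measurable, let $h\delta$ take values in a set $\mathcal E$, and put

$$W(y,x)=\frac1{h(y)}K\left(\frac{y-x}{h(y)};h(y)\delta(y)\right).\tag{5}$$

The family $K$ is *regular of order $r$* if there are $K_i\in\mathcal K_{r-i}$, $0\le i\le r$, and a bounded non-decreasing function $\omega$ with $\omega(0+)=0$ such that

$$\Big\|K(\cdot;\varepsilon)-\sum_{i=0}^r\varepsilon^iK_i\Big\|_*\le|\varepsilon|^r\omega(|\varepsilon|),\qquad\varepsilon\in\mathcal E.$$

If $\delta=0$, every kernel in $\mathcal K_r$ qualifies, including discontinuous ones. The estimator (1) with $p=2$ has $K(z;\varepsilon)=K(z+\varepsilon)$. This family is regular, with $K_i=K^{(i)}/i!$, if $K\in C^r$ and $K^{(i)}\in\mathcal K_{r-i}$ for $i\le r$. Indeed, for $|\varepsilon|\le1$ the Taylor remainder divided by $|\varepsilon|^r$ is at most $2(K^{(r)})^*((|z|-1)_+)$ and tends to zero uniformly. For $|\varepsilon|>1$ we have $\|K(\cdot+\varepsilon)\|_*\le\|K\|_*+2|\varepsilon|\sup|K|$.

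**Definition 4.** Let $\ell=a'/a$. A *word of length $j$* is a function obtained from $a^rf$ by $j$ successive operations, each of which is differentiation, multiplication by $\ell$ or multiplication by $\delta$. A function $f\in L^q(I)$ is *$(r,q)$-admissible* if

- the words of length less than $r$ are locally absolutely continuous and tend to zero at the finite endpoints of $I$, and
- the words of length $r$ belong to $L^q(I)$.

We write $[f]_{r,q}$ for the sum of the norms of the $3^r$ words of length $r$.

The endpoint condition is automatic where $a\to0$. A word $H$ of length less than $r$ has a finite limit there, because one of its derivatives is in $L^q$. The limit is zero because $\ell H$ is integrable near the endpoint and $\ell$ is not.

**Theorem 2.** *Let $r\ge1$ and $1\le q<\infty$. Let $K$ be regular of order $r$, and let $f$ be $(r,q)$-admissible but not necessarily a density. Define*

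$$L_jf=\sum_{k=0}^j\frac{m_k(K_{j-k})}{k!}\frac{d^k}{dx^k}\big(a^j\delta^{j-k}f\big)$$

*on $I$, and $L_jf=0$ elsewhere. For every $\sigma>0$ such that $h\delta$ takes values in $\mathcal E$,*

$$\Big\|Tf-\sum_{j<r}\sigma^jL_jf\Big\|_q\le C\sigma^r[f]_{r,q},\tag{6}$$

*where $C$ depends only on the kernel family, $r$ and $q$. Moreover,*

$$\Big\|Tf-\sum_{j\le r}\sigma^jL_jf\Big\|_q=o(\sigma^r).\tag{7}$$

For example, take an unshifted second-order kernel in $\mathcal K_2$ and $I=\mathbb R$. Eq. (6) gives

$$\|\operatorname{bias}\hat f\|_q\le C\big(\|h^2f''\|_q+\|hh'f'\|_q+\|(h')^2f\|_q+\|hh''f\|_q\big)$$

with one constant for all positive $C^2$ functions $h$. The bandwidth may be unbounded, approach zero, oscillate, or depend on $n$ in any deterministic way.

Now take the estimator (1) with $p=2$, a second-order kernel that is regular of order two, and a $(2,2)$-admissible density. Since $\|W(y,\cdot)\|_2^2=\kappa/h(y)$, Eqs. (2) and (7) yield

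$$\operatorname{MISE}\hat f=\sigma^4\Big\|\tfrac12(a^2f)''-(a^2\delta f)'\Big\|_2^2+\frac\kappa{n\sigma}\int_I\frac fa-\frac{\|f\|_2^2}n+o\Big(\sigma^4+\frac1n\Big).\tag{8}$$

For normal data and $\delta=0$, this covers the unclipped bandwidths $a=f^{-\nu}$ for all $0\le\nu<1/2$, although they grow faster than exponentially when $\nu>0$. Admissibility fails at Abramson's value $\nu=1/2$, the case studied in [10].

For bandwidths that behave like a power of any degree, the result has a converse.

**Theorem 3.** *Let $I=\mathbb R$ and $\delta=0$, and let $K\in\mathcal K_2$ be non-negative and of second order. Suppose that $a\in C^2$ and $|a^{(j)}(y)|\le Ca(y)(1+|y|)^{-j}$ for $j=1,2$. A density $f\in L^2$ has $\operatorname{MISE}\hat f=O(n^{-4/5})$ for some sequence $\sigma_n\to0$ if and only if $\int f/a<\infty$ and the distribution $(a^2f)''$ belongs to $L^2$. In that case, Eq. (8) holds.*

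## 5. Application

### 5.1. Density estimation with exact asymmetric kernels

We consider five proper estimators on $I=(0,\infty)$: gamma (G), log-normal (LN), Birnbaum-Saunders (BS), inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG). Each has weight function $W(y,x)=y^{-1}w_\varepsilon(x/y)$, where $\varepsilon=\sigma y^{\gamma-1}$ and

$$w_\varepsilon(\xi)=\frac{c(\varepsilon)}{\sqrt{2\pi}\,\varepsilon}\,\alpha(\xi)\exp\left(-\frac{V(\xi)}{\varepsilon^2}\right),\qquad\xi>0,$$

is a probability density. For G, $c(\varepsilon)=\sqrt{2\pi}\,u^{u+1/2}e^{-u}/\Gamma(u+1)$ with $u=\varepsilon^{-2}$. Otherwise $c=1$.

| Kernel | $\gamma$ | $\alpha(\xi)$ | $V(\xi)$ | $\beta$ | $L_2f$ |
|---|---|---|---|---|---|
| G | $1/2$ | $1$ | $\xi-1-\log\xi$ | $1$ | $xf''/2$ |
| LN | $1$ | $\xi^{-1}$ | $(\log\xi)^2/2$ | $1/2$ | $(x(xf)')'/2$ |
| BS | $1$ | $(1+\xi)/(2\xi^{3/2})$ | $(\xi-1)^2/(2\xi)$ | $1/2$ | $(x(xf)')'/2$ |
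| IG | $3/2$ | $\xi^{-3/2}$ | $(\xi-1)^2/(2\xi)$ | $0$ | $(x^3f)''/2$ |
| RIG | $1/2$ | $\xi^{-1/2}$ | $(\xi-1)^2/(2\xi)$ | $1$ | $xf''/2$ |

*Table 1. The five kernels, with $\beta=\alpha'(1)-V'''(1)/2$ and the leading bias coefficient.*

The parametrisations are those of [1] except for RIG. There we use $y$ in place of $y-\sigma^2$, so that the kernel is also defined for samples below $\sigma^2$.

These weight functions have the form (5) with $a=y^\gamma$, $\delta=1/y$ and $K(z;\varepsilon)=\varepsilon w_\varepsilon(1-\varepsilon z)$. Lemma 4 shows that they are regular of every order $r\ge2$ when $\sigma\le1$, and that

$$L_0f=f,\qquad L_1f=0,\qquad L_2f=\tfrac12(x^{2\gamma}f)''-\beta(x^{2\gamma-1}f)'.$$

Let $E=\int_0^\infty(L_2f)^2$ and $F=(2\sqrt\pi)^{-1}\int_0^\infty x^{-\gamma}f$. Derivatives are taken as distributions on $(0,\infty)$, and $E=\infty$ unless $L_2f\in L^2$.

**Theorem 4.** *Consider any of the five estimators and a density $f$ on $(0,\infty)$.*

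*(i) If $f$ is $r\ge1$ times differentiable at $x>0$, then*

$$Tf(x)=\sum_{j\le r}\sigma^jL_jf(x)+o(\sigma^r),\qquad\operatorname{var}\hat f(x)=\frac{f(x)+o(1)}{2\sqrt\pi\,n\sigma x^\gamma}.$$

*(ii) Let $f\in L^2$. Then $\operatorname{MISE}\hat f=O(n^{-4/5})$ for some $\sigma_n\to0$ if and only if $E$ and $F$ are finite and, for G and RIG, $f(0+)=0$. In that case,*

$$\operatorname{MISE}\hat f=(1+o(1))\Big(\sigma^4E+\frac F{n\sigma}\Big).$$

*(iii) For G and RIG, if $f\in L^2$ and $E<\infty$, then $f(0+)$ exists, and it and $F$ are finite. If $f(0+)>0$, then*

$$\operatorname{MISE}\hat f=(1+o(1))\Big(\sigma^2Bf(0+)^2+\frac F{n\sigma}\Big),$$

*where*

$$B_{\rm RIG}=\frac14-\frac1{2\pi},\qquad B_{\rm G}=\int_0^\infty e^{-2t}N^2(t)\,dt,\qquad N(t)=\int_0^\infty\frac{e^{-tu}\,du}{u(\pi^2+\log^2u)}.$$

### 5.2. Bandwidth selection

Theorem 4 supplies the entries for the proper IG estimator that are missing from [1, Table 2]. Following [1], take a log-normal reference density with parameters $\mu$ and $\Sigma^2$. Gaussian integration in $\log x$ gives

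$$E=\frac{e^{\mu+\Sigma^2/4}(12+20\Sigma^2+9\Sigma^4)}{128\sqrt\pi\,\Sigma^5},\qquad F=\frac{e^{9\Sigma^2/8-3\mu/2}}{2\sqrt\pi}.$$

The plugin bandwidth is therefore

$$\sigma^*=\Big(\frac F{4En}\Big)^{1/5}=\frac{2^{4/5}\Sigma\,e^{7\Sigma^2/40-\mu/2}}{(12+20\Sigma^2+9\Sigma^4)^{1/5}}\,n^{-1/5}.$$

Part (iii) qualifies the rate $n^{-4/5}$ stated in [1] for the proper gamma estimator. For exponential data, $E$ and $F$ are finite, but the best rate with $\sigma_n\to0$ is $n^{-2/3}$. It is attained at $\sigma^3=F/(2Bf(0+)^2n)$.

## 6. Discussion

Monotonicity is not needed for the asymptotics of sample-smoothing estimators. The pointwise expansion is governed by the weight of the samples whose kernels reach the evaluation point. The integrated expansion follows from a weighted Sobolev condition, whatever the growth of the bandwidth. Among the five proper estimators, finiteness of $E$ and $F$ suffices for LN, BS and IG, whereas G and RIG also need the density to vanish at the origin.

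Our results concern univariate data and deterministic bandwidth functions. For the estimator (1) with non-zero shift, Theorem 2 requires $p=2$ and a smooth kernel. We have proved converses to Theorem 2 in the settings of Theorems 3 and 4, and do not claim one for arbitrary bandwidths. Since the constant in Eq. (6) is the same for all bandwidths, a natural next step is to apply it to bandwidths computed from a pilot sample.

## Appendix A. Proofs

The first lemma uses local inversion, as in [3–5].

**Lemma 1.** *Let $s\ge0$ and $J\in\mathcal K_s$. Let $a$ and $b$ be $C^{\max(s,1)}$ near $x$. Let $g$ be measurable and $s$ times differentiable at $x$, or continuous at $x$ if $s=0$. For sufficiently small $\eta$,*

$$\int_{x-\eta}^{x+\eta}J\left(\frac{y-x+\sigma^pb(y)}{h(y)}\right)\frac{g(y)}{h(y)}\,dy=\sum_{k+pl\le s}\sigma^{k+pl}\frac{m_k(J)}{k!\,l!}\big(ga^k(-b)^l\big)^{(k+l)}(x)+o(\sigma^s).$$

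*Proof.* Put $\tau=\sigma^p$ and $u=(y-x+\tau b(y))/a(y)$. For small $\eta$ and $\tau$,

$$a\,\frac{du}{dy}=1-ua'+\tau b'\ge\frac12.$$

Hence there is an inverse $Y(u,\tau)$, whose domain includes a fixed neighbourhood of $u=0$, and $Y=x+ua(Y)-\tau b(Y)$. The integral equals $\int J(z)\Psi(\sigma z,\sigma^p)\,dz$, where

$$\Psi(u,\tau)=\frac{g(Y)}{1-ua'(Y)+\tau b'(Y)}$$

on the domain of $Y$ and $\Psi=0$ elsewhere. The function $\Psi$ is bounded, and $Y-x=O(\lambda)$ with $\lambda=|u|+\tau^{1/p}$. For $s=0$, dominated convergence finishes the proof.

For $s\ge1$, replace $g,a,b$ by their Taylor polynomials of degree $s$, and mark the resulting quantities by tildes. Subtracting the equations for $Y$ and $\tilde Y$ gives

$$|Y-\tilde Y|\le o(\lambda^{s+1})+O(\lambda)|Y-\tilde Y|.$$

Thus $Y-\tilde Y=o(\lambda^{s+1})$. At $Y$, the error in $g$ is $o(\lambda^s)$ and the errors in $a'$ and $b'$ are $o(\lambda^{s-1})$. Therefore $\Psi-\tilde\Psi=o(\lambda^s)$.

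Lagrange's inversion formula, which is the residue calculation in [1, Lemma 2], applies to the polynomials and gives the locally convergent series

$$\tilde\Psi=\sum_{j\ge0}\frac1{j!}\big(\tilde g\,(u\tilde a-\tau\tilde b)^j\big)^{(j)}(x).$$

Let $\Pi$ be the sum of its monomials $u^k\tau^l$ with $k+pl\le s$. Their coefficients are unchanged if the tildes are removed. We have $\Psi-\Pi=o(\lambda^s)$ as $\lambda\to0$, and $|\Psi-\Pi|\le C\lambda^s$ for all $u$. Since $\lambda=\sigma(1+|z|)$, dominated convergence applies. ∎

*Proof of Theorem 1.* Shrink $\eta$ and apply Lemma 1 with $J=K$, $g=f$ and $b=a^p\delta$. Eq. (3) is then equivalent to

$$\int_\Omega W(y,x)f(y)\,dy=o(\sigma^r).\tag{9}$$

Let $v=\Delta/h(y)$. The argument of $K$ is $\pm(v+\zeta v^{1-p})$, and $\sigma\rho=(1+\zeta_-)^{1/p}/v$. If $\sigma\rho\le1/2$, then $\zeta_-v^{1-p}\le v/2$, so

$$|W|\le\frac{K^*(v/2)}{\sigma a}=\frac{vK^*(v/2)}\Delta,\qquad v\ge\frac1{\sigma\rho}.\tag{10}$$

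(i) Choose $t_0>0$ such that $e(t)=t^{r+1}\mu_1(t)$ is bounded for $t\ge t_0$. We split $\Omega$ into three parts.

Where $\rho\le t_0$, Eq. (10) gives $\sigma^{-r}|W|\le t_0^r\eta^{-1}v^{r+1}K^*(v/2)$, which tends to zero uniformly.

The part where $\rho>1/(2\sigma)$ contributes at most $K^*(0)\sigma^{-1}\mu_1(1/(2\sigma))=o(\sigma^r)$.

Divide the rest into the shells $t_k<\rho\le2t_k$, where $t_k=2^{-k-2}/\sigma$ and $k\ge0$. By Eq. (10), they contribute at most

$$\sigma^r\sum_{k\ge0}2^{(k+2)(r+1)}K^*(2^k)\,e\big(\max(t_k,t_0)\big),$$

where $t_0$ inside the maximum is the fixed threshold chosen above. The series $\sum2^{k(r+1)}K^*(2^k)$ converges, so this is $o(\sigma^r)$ by dominated convergence. This proves Eq. (9).

For the variance, Lemma 1 with $s=0$, $J=K^2$ and $g=f/a$ gives $\sigma\int_{I\setminus\Omega}W^2f\to\kappa f(x)/a(x)$. By Eq. (10), $W$ is uniformly bounded where $\sigma\rho\le1/2$. Hence

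$$\int_\Omega W^2f\le C+C\sigma^{-2}\mu_2(1/(2\sigma))=o(\sigma^{-1}).$$

Lemma 1 and the Cauchy-Schwarz inequality now give $(Tf(x))^2=o(\sigma^{-1})$, and Eq. (4) follows. If $\zeta$ is bounded, then $\rho\le Ca$, so $\mu_2(t)\le Ct^{-2}$.

(ii) Assume Eq. (9), and choose $\zeta_0^{1/p}<v_0<v_1<\theta/2$. For $v_0\le v\le v_1$, the argument of $K$ lies in $[-\theta,\theta]$. Put $t=1/(\sigma v_1)$. Because $K\ge0$, Eq. (9) implies

$$\int_{\{y\in\Omega:\ t\le a/\Delta\le tv_1/v_0\}}\frac fa=o(t^{-r-1}).$$

Sum over the geometric progression $t(v_1/v_0)^k$ and use $\rho\le(1+\zeta_0)^{1/p}a/\Delta$. This gives $\mu_1(t)=o(t^{-r-1})$.

(iii) If $a^r/\Delta^{r+1}$ is bounded, so is $\rho^{r+1}/a$. Then $t^{r+1}\mu_1(t)\le C\int_{\{\rho>t\}}f\to0$.

Otherwise, continuity provides intervals $I_k\subset\Omega$ and numbers $u_k\to\infty$ such that $a^r/\Delta^{r+1}\ge4^k$ and $u_k<a/\Delta<2u_k$ on $I_k$. Let $f$ be the mixture of the uniform densities on the $I_k$ with weights $2^{-k}$, $k\ge1$. It vanishes near $x$. On $I_k$ we have $1/a\ge4^k(2u_k)^{-r-1}$, so $u_k^{r+1}\mu_1(u_k)\ge2^{k-r-1}$. By (ii), Eq. (3) fails. ∎

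For the integrated results, we use the sample-smoothing operator and its adjoint, the balloon operator:

$$S_Jg(x)=\int_IJ\left(\frac{y-x}{h(y)}\right)\frac{g(y)}{h(y)}\,dy,\qquad A_J\varphi(y)=\int J(z)\varphi(y-h(y)z)\,dz.$$

We need two classical facts about the centred Hardy-Littlewood maximal function $M$ [18, Chapters I and III]. It is bounded on $L^{q'}$ for $1<q'\le\infty$. Also, $\int|J(z)\varphi(y-hz)|\,dz\le\|J\|_*M\varphi(y)$ for every $h>0$.

**Lemma 2.** *Let $1\le q<\infty$. Allow $J=J_y$ to depend measurably on the sample, with $\|J_y\|_*\le b(y)$ for a measurable $b$. Then $\|S_Jg\|_q\le C_q\|bg\|_q$ for every bandwidth function. For fixed $J\in\mathcal K_0$ and $g\in L^q(I)$, we have $S_Jg\to m_0(J)g$ in $L^q$.*

*Proof.* Let $q'$ be conjugate to $q$. By Tonelli's theorem,

$$\int|\varphi|\,S_{|J|}|g|\le\int b|g|\,M\varphi\le C_q\|bg\|_q\|\varphi\|_{q'},$$

which proves the bound.

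It therefore suffices to prove convergence for continuous $g$ with compact support in $I$. Let $0<a_-\le a\le a_+$ on that support. Then

$$|S_Jg(x)|\le\int\frac{|g(y)|}{\sigma a_-}J^*\left(\frac{y-x}{\sigma a_+}\right)dy.$$

This is uniformly bounded. For each $\eta>0$, the part with $|y-x|\ge\eta$ tends to zero in both $L^1$ and $L^\infty$. Lemma 1 with $s=0$ then gives pointwise convergence. Bounded convergence on a bounded neighbourhood of the support completes the proof. ∎

The next lemma replaces the change of variables in [1] by an exact identity. It combines Peano's form of the Taylor remainder with an integration by parts of the kind familiar from Malliavin calculus.

**Lemma 3.** *Let $s\ge1$, $J\in\mathcal K_s$ and $1\le q<\infty$. Let $g$ be $(s,q)$-admissible for zero shift. Put $\mathcal DQ=(zQ)'$ and*

$$P(z)=\int_z^\infty\frac{(u-z)^{s-1}}{(s-1)!}J(u)\,du\quad(z>0),\qquad P(z)=-\int_{-\infty}^z\frac{(u-z)^{s-1}}{(s-1)!}J(u)\,du\quad(z<0).$$

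*Then $\mathcal D^jP\in\mathcal K_0$ for $j\le s$. For every $\sigma>0$, almost everywhere,*

$$S_Jg=\sum_{k<s}\sigma^k\frac{m_k(J)}{k!}(a^kg)^{(k)}+\sigma^s\sum_H(-1)^{\nu(H)}S_{\mathcal D^{\nu(H)}P}H.\tag{11}$$

*Here $H$ runs over the $2^s$ words of length $s$ formed from $a^sg$ by differentiation and multiplication by $\ell$, and $\nu(H)$ counts the multiplications. The sum over $H$ converges in $L^q$ to $m_s(J)(a^sg)^{(s)}/s!$.*

*Proof.* For $z\ne0$ and $0\le j\le s$, let $Q_j=z^jP^{(j)}$, where $P^{(s)}=(-1)^sJ$. The definition of $P$ gives

$$|Q_j(z)|\le C\int_{|z|/2}^\infty u^{s-1}J^*(u)\,du,$$

so $Q_j\in\mathcal K_0$. Let $\mathcal V_j$ be the span of $Q_0,\dots,Q_j$. For $j<s$, the function $zQ_j$ is absolutely continuous on $\mathbb R$ and vanishes at zero and at infinity. Its derivative is $\mathcal DQ_j=(j+1)Q_j+Q_{j+1}$. Thus $\mathcal D^jP\in\mathcal V_j$, and $\int\mathcal D^jP=0$ for $1\le j\le s$. Fubini's theorem gives $\int P=m_s(J)/s!$. The last assertion now follows from Lemma 2.

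Let $\varphi\in C_c^\infty(\mathbb R)$. Taylor's formula with integral remainder gives

$$A_J\varphi=\sum_{k<s}\frac{(-h)^km_k(J)}{k!}\varphi^{(k)}+(-h)^sA_P\varphi^{(s)}.\tag{12}$$

For $0\le m\le s$ and $Q\in\mathcal V_{s-m}$, we claim that

$$|A_Q\varphi^{(m)}(y)|\le C(1+|y|)^{-m-1},\tag{13}$$

with $C$ independent of the bandwidth. The left side is at most $\|Q\|_1\|\varphi^{(m)}\|_\infty$. For $y$ outside the support of $\varphi$, integrating by parts $m$ times gives

$$A_Q\varphi^{(m)}(y)=\int\frac{z^{m+1}Q^{(m)}(z)}{(y-x)^{m+1}}\varphi(x)\,dx,\qquad z=\frac{y-x}{h(y)}.$$

The numerator is bounded because $z^mQ^{(m)}\in\mathcal V_s\subset\mathcal K_0$. This proves Eq. (13).

For $Q\in\mathcal V_{s-1}$, differentiation under the integral gives $(A_Q\varphi)'=A_Q\varphi'-h'A_{zQ}\varphi'$. Integration by parts in $z$ gives $hA_{zQ}\varphi'=A_{\mathcal DQ}\varphi$. Hence

$$A_Q\varphi'=(A_Q\varphi)'+\ell A_{\mathcal DQ}\varphi.\tag{14}$$

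Now let $0\le m<s$, let $H$ be a word of length $s-m-1$, and let $Q\in\mathcal V_{s-m-1}$. Apply Eq. (14) to $\varphi^{(m)}$, multiply by $H$ and integrate by parts over $I$:

$$-\int_IHA_Q\varphi^{(m+1)}=\int_IH'A_Q\varphi^{(m)}-\int_I\ell HA_{\mathcal DQ}\varphi^{(m)}.\tag{15}$$

To justify this step, note that a word of length $s-j$ has its $j$th derivative in $L^q$. For $j\ge1$, it is therefore $O(|y|^{j-1/q})$ at an infinite end of $I$. By Eq. (13), all three integrals converge absolutely; for words of length $s$, use Hölder's inequality. The boundary term $HA_Q\varphi^{(m)}$ is $O(|y|^{-1/q})$ at an infinite end. At a finite end, it vanishes by admissibility.

Finally, let $\varphi$ vanish near the finite endpoints of $I$. Multiply Eq. (12) by $g$ and integrate. The terms with $k<s$ can be integrated by parts, because

$$(a^kg)^{(j)}=a^{k-s}\Big(\frac d{dy}+(k-s)\ell\Big)^j(a^sg)$$

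is locally absolutely continuous for $j<s$. Apply Eq. (15) to the remainder $s$ times. The result is Eq. (11) tested against $\varphi$. Both sides of Eq. (11) are locally integrable away from the endpoints, so they agree almost everywhere. ∎

*Proof of Theorem 2.* Put $g_i=(a\delta)^if$. The function $g_r$ is a word of length $r$, and $|g_i|\le|f|+|g_r|$. Thus every $g_i$ is in $L^q$. By Definition 3,

$$Tf=\sum_{i=0}^r\sigma^iS_{K_i}g_i+\sigma^rS_Rg_r,\qquad\|R_y\|_*\le\omega(\sigma|a(y)\delta(y)|).$$

By Lemma 2, $\|S_Rg_r\|_q\le C_q\|\omega(\sigma|a\delta|)g_r\|_q$. This is at most $C[f]_{r,q}$ and tends to zero by dominated convergence.

For $i<r$, apply Lemma 3 with $J=K_i$, $g=g_i$ and $s=r-i$. Its hypothesis holds because $a^{r-i}g_i=\delta^ia^rf$ is a word of length $i$. The explicit terms in Eq. (11) add up to $\sum_{j<r}\sigma^jL_jf$.

Apart from $\sigma^rS_Rg_r$, what remains is $\sigma^r$ times a finite sum of terms $\pm S_QH$, including $S_{K_r}g_r$. Each $H$ is a word of length $r$, and each $Q\in\mathcal K_0$ depends only on the kernel family and $r$. Lemma 2 gives Eq. (6). By Lemmas 2 and 3, the sum converges to $L_rf$ in $L^q$, which gives Eq. (7). ∎

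The converses use weak compactness, as in the saturation theorems of approximation theory. We also use Hardy's inequality, $\|x^{-1}\int_0^xu\|_2\le2\|u\|_2$ on $(0,\infty)$.

*Proof of Theorem 3.* Let $G=a^2f$. If $G''\in L^2$, Hardy's inequality shows that $G'/(1+|y|)$ and $G/(1+|y|)^2$ are in $L^2$. The words of length two are combinations of $G''$, $\ell G'$, $\ell'G$ and $\ell^2G$. Hence $f$ is admissible and Eq. (8) holds. If also $\int f/a<\infty$, the choice $\sigma_n=n^{-1/5}$ attains the rate.

Conversely, suppose that the rate is attained. Lemma 2 bounds $\|Tf\|_2$. Eq. (2) then gives $\int f/a<\infty$ and $\sigma_n^{-1}=O(n^{1/5})$, so $\|Tf-f\|_2=O(\sigma_n^2)$. Along a subsequence, $\sigma_n^{-2}(Tf-f)$ has a weak limit $u\in L^2$. By Eq. (12) with $J=K$ and $s=2$,

$$\int u\varphi=\lim\int G\,A_P\varphi'',\qquad\varphi\in C_c^\infty(\mathbb R).\tag{16}$$

The functions $A_P\varphi''$ converge boundedly to $\varphi''/2$. If $\varphi\ge0$, they equal $h^{-2}A_K\varphi\ge0$ outside its support. Thus $\int u\varphi\ge\frac12\int G\varphi''$, that is, $G''\le2u$ as distributions.

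It follows that $G$ is the sum of a concave function and a second primitive of $2u$. Hence $0\le G\le C(1+|y|)^{3/2}$. Eq. (13) with $m=2$ now permits dominated convergence in Eq. (16), and $G''=2u\in L^2$. ∎

**Lemma 4.** *Let $\sigma\le1$. The kernels of Table 1 have the following properties.*

*(a) There are functions $K_i$, each a polynomial times the standard normal density $K_0$, such that for every $r\ge0$ and $0<\varepsilon\le1$,*

$$\Big|K(z;\varepsilon)-\sum_{i\le r}\varepsilon^iK_i(z)\Big|\le\frac{C_r\varepsilon^{r+1}}{1+z^2}.$$

*Moreover, $m_0(K_i)=0$ for $i\ge1$, and $m_1(K_1)=-\beta$.*

*(b) For $\varepsilon>1$, the quantities $\|K(\cdot;\varepsilon)\|_*$ and $\|K(\cdot;\varepsilon)\|_2^2$ are bounded for G and RIG. For IG, they are at most $C\varepsilon^2$ and $C\varepsilon^3$, respectively.*

*(c) For $x$ in a compact subset of $(0,\infty)$ and $|y-x|\ge\eta$, we have $W(y,x)\le C\sigma^{-2}e^{-b/\sigma^2}$ for some $b>0$.*

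Values $\varepsilon>1$ do not occur for LN and BS. Parts (a) and (b) therefore give regularity of every order $r\ge2$, together with the stated forms of $L_0$, $L_1$ and $L_2$.

*Proof.* (a) In each case $\alpha(1)=1$ and $V(1-u)=u^2V_1(u)$, where $V_1$ is smooth and $V_1(0)=1/2$. Choose $u_0\in(0,1)$ with $V_1\ge1/4$ on $[-u_0,u_0]$. For $|\varepsilon z|\le u_0$,

$$K(z;\varepsilon)=\frac{c(\varepsilon)}{\sqrt{2\pi}}\,\alpha(1-\varepsilon z)e^{-z^2V_1(\varepsilon z)}.$$

Every $\varepsilon$-derivative of $K/c$ is bounded there by a polynomial in $|z|$ times $e^{-z^2/4}$. Taylor's theorem and Stirling's series $c(\varepsilon)\sim1-\varepsilon^2/12+\cdots$ for G give the estimate in this region, with

$$K_1(z)=\big(-\alpha'(1)z+V'''(1)z^3/6\big)K_0(z).$$

For $|\varepsilon z|>u_0$, each $K_i$ obeys the required bound by its Gaussian decay. With $\xi=1-\varepsilon z>0$, we have $V(\xi)\ge2b$ for some $b>0$, so $V/\varepsilon^2\ge b/\varepsilon^2+V/2$. The function $(1+\xi^2)\alpha e^{-V/2}$ is bounded in all five cases. Hence

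$$K(z;\varepsilon)\le\frac{Ce^{-b/\varepsilon^2}}{1+\xi^2}\le\frac{C\varepsilon^{r+1}}{1+z^2}.$$

For $\xi\le0$ the kernel is zero. Integrating the expansion gives $m_0(K_i)=0$ for $i\ge1$, and the formula for $K_1$ gives $m_1(K_1)=-\beta$.

(b) For these three kernels, $w_\varepsilon$ decreases on $[1,\infty)$. Therefore

$$\|K(\cdot;\varepsilon)\|_*\le2+2\sup w_\varepsilon,\qquad\|K(\cdot;\varepsilon)\|_2^2\le\varepsilon\sup w_\varepsilon.$$

For G, $c(\varepsilon)\le C\min(1,1/\varepsilon)$, so $\sup w_\varepsilon\le C/\varepsilon$. For the other two, $V\ge1/(2\xi)-1$. Maximising over $\xi$ gives $\sup w_\varepsilon\le C\varepsilon^2$ for IG and $\sup w_\varepsilon\le C$ for RIG. The remaining bound for RIG follows by substituting $\xi=e^u$:

$$\|K(\cdot;\varepsilon)\|_2^2=\frac1{2\pi\varepsilon}\int e^{-4\sinh^2(u/2)/\varepsilon^2}du\le\frac1{2\sqrt\pi}.$$

(c) We have

$$W=\frac{c(\varepsilon)}{\sqrt{2\pi}\,\sigma}\,y^{-\gamma}\alpha(x/y)e^{-U/\sigma^2},\qquad U=y^{2-2\gamma}V(x/y).$$

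For G, IG and RIG, the function $U$ equals $x-y-y\log(x/y)$, $(x-y)^2/(2xy^2)$ and $(x-y)^2/(2x)$, respectively. For LN and BS, it equals $V(x/y)$. In each case $U\ge2b>0$ and $c(\varepsilon)y^{-\gamma}\alpha(x/y)e^{-U/2}\le C/\sigma$ on the stated set. For G, the last bound uses $c(\varepsilon)\le C\sqrt y/\sigma$. Now use $U/\sigma^2\ge U/2+b/\sigma^2$. ∎

*Proof of Theorem 4.* For (i), Lemma 4(c) lets us restrict both moments to $|y-x|<\eta$. There, replacing $K$ by $\sum_{i\le r}\varepsilon^iK_i$ changes the mean by $O(\sigma^{r+1})$. Apply Lemma 1 with $b=0$, $J=K_i$, $g=(a\delta)^if$ and $s=r-i$ to obtain the expansion. Replacing $K^2$ by $K_0^2$ changes $\int W^2f$ by $O(1)$. Lemma 1 with $s=0$ then gives the variance.

For (ii) and (iii), let $f\in L^2$. We proceed in four steps.

*Integrated variance.* By Lemma 4,

$$\sigma\|W(y,\cdot)\|_2^2=y^{-\gamma}\|K(\cdot;\varepsilon)\|_2^2$$

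tends to $y^{-\gamma}/(2\sqrt\pi)$ and is at most $C(1+y^{-\gamma})$. Also, $\|Tf\|_2$ is bounded. Lemma 2 shows this except for the IG samples with $\varepsilon>1$. For those, $\|W(y,\cdot)\|_2\le C\sigma$ and Minkowski's inequality applies. Dominated convergence, or Fatou's lemma if $F=\infty$, gives

$$n\sigma\int\operatorname{var}\hat f\to F\in(0,\infty].\tag{17}$$

*Densities with $E<\infty$.* Put $G=x^{2\gamma}f$, so that $2L_2f=(G'-2\beta G/x)'$. A function $f\in L^2$ is $(2,2)$-admissible if $G''$, $G'/x$ and $G/x^2$ are in $L^2$.

By Hardy's inequality, $v(x)=x^{-1}\int_0^x2L_2f$ is in $L^2$. Define

$$G_0(x)=x^2\int_0^1t^{1-2\beta}v(xt)\,dt\quad(\beta=0,\tfrac12),\qquad G_0(x)=-x^2\int_1^\infty t^{-1}v(xt)\,dt\quad(\beta=1).$$

Since $\|v(t\,\cdot)\|_2=t^{-1/2}\|v\|_2$, Minkowski's inequality gives $G_0/x^2\in L^2$. We have $G_0'-2\beta G_0/x=xv$, so $G_0'/x$ and $G_0''$ are also in $L^2$. The difference $G-G_0$ solves the homogeneous equation, and hence

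$$G=G_0+c_1x+c_2x^{2\beta},$$

with $x\log x$ in place of $x^{2\beta}$ if $\beta=1/2$.

For LN, BS and IG, $G/x^2=x^{2\gamma-2}f$ is square-integrable near zero. This forces $c_1=c_2=0$, so $f$ is admissible.

For G and RIG, $G/x^2=f/x$ is square-integrable near infinity, so $c_2=0$. The Cauchy-Schwarz inequality gives $|G_0(x)|\le x^{3/2}\|v\|_2$. Thus $f(0+)=c_1$, and $F<\infty$. The function $f-c_1e^{-x}$ corresponds to $G_0+c_1x(1-e^{-x})$ and is admissible.

Theorem 2 therefore gives

$$\|Tf-f\|_2^2=\sigma^4E+o(\sigma^4)\tag{18}$$

for LN, BS and IG, and for G and RIG if $f(0+)=0$. Here $E>0$, since $E=0$ would imply $G=G_0=0$. Eqs. (17) and (18) prove sufficiency and the formula in (ii).

*The boundary term.* Let $f_0(y)=e^{-y}$ and $t=x/\sigma^2$. For G, we use Ramanujan's identity [19, Section 18.3],

$$\int_0^\infty\frac{t^u}{\Gamma(1+u)}\,du=e^t-N(t),\qquad t>0.$$

Substituting $u=y/\sigma^2$ gives

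$$Tf_0(x)=\exp\left(-x\frac{1-e^{-\sigma^2}}{\sigma^2}\right)-e^{-t}N\big(te^{-\sigma^2}\big).$$

For RIG, $W(y,x)$ is the normal density in $y$ with mean $x$ and variance $\sigma^2x$. With $\Phi$ the standard normal distribution function,

$$Tf_0(x)=e^{-(1-\sigma^2/2)x}\Big[1-\Phi\big(-(1-\sigma^2)\sqrt t\big)\Big].$$

In both cases, the leading exponential differs from $f_0$ by $O(\sigma^2)$ in $L^2$. Since $0<N\le1$ and $\Phi$ has Gaussian tails, dominated convergence in $t$ gives $\sigma^{-2}\|Tf_0-f_0\|_2^2\to B$. For RIG, integration by parts evaluates the limit as

$$\int_0^\infty\Phi(-\sqrt t)^2\,dt=\frac14-\frac1{2\pi}.$$

The admissible function $f-f(0+)f_0$ contributes $O(\sigma^2)$ to the norm of the bias. Hence

$$\|Tf-f\|_2^2=\sigma^2Bf(0+)^2+o(\sigma^2).\tag{19}$$

Together with Eq. (17), this proves (iii).

*Necessity.* Suppose that $\operatorname{MISE}\hat f=O(n^{-4/5})$ along $\sigma_n\to0$. Eq. (17) gives $\sigma_n^{-1}=O(n^{1/5})$, so $\|Tf-f\|_2=O(\sigma_n^2)$.

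For $\varphi\in C_c^\infty(0,\infty)$,

$$\sigma^{-2}\left(\int W(y,x)\varphi(x)\,dx-\varphi(y)\right)\to\tfrac12y^{2\gamma}\varphi''(y)+\beta y^{2\gamma-1}\varphi'(y)$$

uniformly in $y>0$. On a compact neighbourhood of the support of $\varphi$, this follows from Lemma 4(a) and Taylor's theorem. Elsewhere it follows from Lemma 4(c).

Thus $\sigma_n^{-2}(Tf-f)$ converges to $L_2f$ as a distribution. The sequence is bounded in $L^2$, so $E<\infty$. For G and RIG, Eq. (19) forces $f(0+)=0$. Eq. (18) now holds with $E>0$, so $\sigma_n=O(n^{-1/5})$. The left side of Eq. (17) is then bounded, and $F<\infty$. ∎
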